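# An Information Criterion for Rapid Mixing in Multihierarchical Bayesian Learning

Claude

*Autonomous unpublished manuscript*

We study a distributed learning system in which $s$ agents occupy the leaves of a tree, population learners occupy its other vertices, and each repeatedly draws its own parameter by the Gibbs algorithm. We ask how many feedback iterations the system needs in order to reproduce nondistributed Bayesian learning. The parameter space and the hypothesis class are arbitrary, and the prior transition density is bounded above and below. We show that the answer is governed by a statistical comparison. If the agents' examples are asymptotically as informative about the top hyperparameter as their true parameters would be, then $s^{o(1)}$ iterations suffice from every initial state. Otherwise a positive power of $s$ is necessary, except possibly at countably many noise levels of the prior. In particular, the Gibbs sampler for a hierarchy with observed leaves is fast however strong the dependence between levels. Without data, the transition from fast to slow occurs exactly at the reconstruction threshold. For symmetric finite hierarchies at almost every noise level, we sharpen $s^{o(1)}$ to a power of $\ln s$.

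## 1. INTRODUCTION

### 1.1. Problem Statement

Yamanishi [18] introduced the *hierarchical distributed cooperative Bayesian learning strategy* (HDCB). Each agent draws a parameter from its local posterior. A population learner (p-learner) draws a hyperparameter given these values and feeds it back, and the cycle repeats. The aim is to predict as well as the nondistributed Bayesian strategy (NDB) in much less time.

Yamanishi analyzed one level of hyperparameters. He proposed a version with many levels without analyzing it [18, Section 4.1], and asked for a treatment of HDCB by the theory of rapidly mixing Markov chains [18, Section 5].

We consider the many-level strategy on a tree with $s$ agents. One iteration takes $O(\ln s)$ parallel steps, so the speed-up depends on the number of iterations. The known general bound is a power of $s$ whose exponent grows with the dependence between levels, and it can cancel the speed-up entirely. Our problem is to determine which models need only $s^{o(1)}$ iterations.

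### 1.2. Previous Work

Zanella and Roberts [20] computed convergence rates for multilevel Gaussian models. Ascolani and Zanella [3] treated general likelihoods in two-level models from warm starts.

The closest results concern spin systems on trees. Berger, Kenyon, Mossel, and Peres [4] gave the general polynomial bound. For the Ising model with free boundary, they showed that the relaxation time passes from bounded to polynomial at the *reconstruction threshold*, above which the leaves retain information about the root. The critical Ising model was treated in [8], and colorings in [16, 17]. Mézard and Montanari [11] identified the reconstruction threshold with the dynamical transition predicted in statistical physics. Montanari and Semerjian [12] related the correlation time of one site to its correlation with distant sets.

Our starting point is the criterion of Martinelli, Sinclair, and Weitz [10], with which they proved rapid mixing of the Ising model under the all-plus boundary condition. It has the following features:

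(1) The correlation between a vertex and its descendants at distance $\ell$ must be small at *every* vertex.

(2) The squared correlation must be at most a small multiple of $1/\ell$.

A posterior depends on random data, and it has atypical regions in which such correlations are large. Our criterion differs accordingly:

(1)′ The correlation need only be small *on average over the data*.

(2)′ No rate of decay is required.

These two changes turn the criterion into a comparison of two mutual informations. That comparison has been studied for its own sake as *robust reconstruction* [9, 13, 19]. To our knowledge it has not previously been shown to determine the mixing time of a posterior.

### 1.3. Overview of Results

Let $\Delta_k$ be the information about the top hyperparameter that is lost when the agents' parameters are replaced by their examples, in a hierarchy of height $k$.

In Section 2, Theorem 5 bounds the mixing time of HDCB in terms of mutual informations. If $\Delta_k\to0$, then $s^{o(1)}$ iterations make the additional loss over NDB smaller than any fixed inverse power of $s$. Theorem 11 gives a polynomial lower bound. Together they show that, for priors satisfying a continuity condition,

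$$\text{HDCB mixes in } s^{o(1)} \text{ iterations}\iff \Delta_k\to0$$

(Corollary 12). The condition fails at no more than countably many noise levels, and only the lower bound uses it. Corollary 13 shows that, without data, the mixing threshold equals the reconstruction threshold for every prior in our class.

In Section 3, Theorem 17 shows that symmetric finite hierarchies with $\Delta_k\to0$ need only $(\ln s)^{O(1)}$ iterations at almost every noise level.

## 2. MULTIHIERARCHICAL MODEL

### 2.1. Model

Fix $b\ge2$. Let $T$ be the complete $b$-ary tree of height $k$ with root $o$. Its $s=b^k$ leaves are the agents, and its other vertices are p-learners. The height of a vertex is its distance to the leaves. We write $T_v$ for the subtree rooted at $v$, and $T_v(j)$ for the vertices $j$ generations below $v$.

Each vertex $v$ has a parameter $\xi_v$ in a standard Borel space $\Xi$. For a leaf $i$ we write $\theta_i=\xi_i$, and we set $\theta=(\theta_1,\dots,\theta_s)$. Let $\pi(y\mid x)$ be a transition density with respect to its stationary distribution $\nu$. Let $\mathscr C=\{p(\cdot\mid y):y\in\Xi\}$ be any measurable class of distributions for the examples.

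**ASSUMPTION 1.** (1) *The root parameter has law $\nu$. Given $\xi_v$, the children of $v$ receive independent parameters with density $\pi(\cdot\mid\xi_v)$.*

(2) *Given all parameters, each agent $i$ independently observes $m\ge0$ independent examples from $p(\cdot\mid\theta_i)$.*

(3) *For some $\kappa\ge2$, we have $\kappa^{-1}\le\pi(y\mid x)\le\kappa$ for all $x,y$.*

Part (3) holds for every positive continuous transition density on a compact space. It corresponds to the hypothesis on the prior in [18, Theorem 23]. We keep $b,\pi,\mathscr C,m$ fixed and let $k$ grow.

Let $D$ denote all the examples, and $D_v$ those observed in $T_v$. By stationarity, $(\xi_{T_v},D_v)$ follows the same model with the height of $v$ in place of $k$. Let $\varphi_v$ be the law of $\xi_v$ given $D_v$. NDB draws all parameters from the posterior

$$p^*(d\xi\mid D)\ \propto\ \prod_{v\text{ internal}}\nu(d\xi_v)\prod_{i\text{ leaf}}\varphi_i(d\xi_i)\prod_{u\text{ child of }v}\pi(\xi_u\mid\xi_v).$$

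**DEFINITION 2.** In the model of height $k$, let

$$I_k=I(\xi_o;\theta),\qquad J_k=I(\xi_o;D),\qquad \Delta_k=I_k-J_k\ge0,$$

where $I(\cdot\,;\cdot)$ is mutual information. We call $\Delta_k$ the *information deficit*.

Given its children, the root has density between $\kappa^{-2b}$ and $\kappa^{2b}$. Hence $I_k$ is bounded for $k\ge1$, and by data processing it decreases to a limit $I_\infty$. In the model of height $h\ge\ell$, the Markov property gives

$$I(\xi_o;\xi_{T_o(\ell)}\mid D)=I_\ell-J_h. \tag{1}$$

Set

$$\varepsilon_\ell=\sup_{h\ge\ell}\,(I_\ell-J_h).$$

Since $\varepsilon_\ell\le I_\ell-I_\infty+\sup_{h\ge\ell}\Delta_h$, the condition $\Delta_k\to0$ implies $\varepsilon_\ell\to0$.

### 2.2. Algorithms

**DEFINITION 3.** One iteration of *HDCB* visits the heights $0,1,\dots,k$ in order. All vertices of the current height redraw their parameters in parallel from $p^*$, conditionally on the current values at their neighbors.

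Let $d(N)\in[0,1]$ be the supremum, over initial states, of the total variation distance from $p^*$ after $N$ iterations. The *mixing time* is

$$N^*=\min\{N:d(N)\le1/4\}.$$

It depends on $D$, and $d(jN^*)\le2^{-j}$ by submultiplicativity. We call HDCB *fast* if $\Pr(N^*\le s^\delta)\to1$ for every $\delta>0$.

Let $m^*$ and $m_N$ be the predictive laws of NDB and HDCB for one new example per agent. The *additional loss* of [18] equals $E\,\mathrm{KL}(m^*\|m_N)$. For $N\ge1$, the law of $\theta$ under either strategy has density between $\kappa^{-2s}$ and $\kappa^{2s}$ with respect to $\prod_i\varphi_i$. Thus $|\ln(dm^*/dm_N)|\le4s\ln\kappa$. Bounding the divergence by its symmetrization gives

$$E\,\mathrm{KL}(m^*\|m_N)\le 8s\ln\kappa\cdot E\,d(N). \tag{2}$$

**EXAMPLE 4.** If each agent observes its parameter exactly, then $\Delta_k=0$. If the examples form one more generation of the hierarchy, so that $p=\pi$ and $m\ge b$, then $J_k\ge I_{k+1}$ and $\Delta_k\to0$. Both statements hold for every $\pi$.

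### 2.3. Analysis: Upper Bound

In this subsection $C$ and $c$ denote positive constants depending only on $b$, $\kappa$, and the number $A$ below.

**THEOREM 5.** *Let $A>0$, $k\ge2$, and $1\le\ell\le k$. With probability at least $1-s^{-A}$ over the examples,*

$$N^*\le\exp\{C(\ell+\ln k+k\,\varepsilon_\ell^{\,c})\}. \tag{3}$$

**COROLLARY 6.** *If $\Delta_k\to0$, then HDCB is fast. For each $A$, its additional loss is at most $s^{-A}$ after $s^{o(1)}$ iterations from any initial state. If $\varepsilon_\ell$ decays exponentially, then $(\ln s)^{O(1)}$ iterations suffice for this loss, and $N^*\le(\ln s)^{O(1)}$ with probability at least $1-s^{-A}$.*

*Remarks.* (1) Suppose, as in [18], that a draw takes time linear in the size of its input. Corollary 6 then gives parallel time $m\,s^{o(1)}$ for $m\ge1$, against $\Omega(sm)$ for NDB.

(2) In terms of spin systems, Example 4 and Corollary 6 say that a boundary condition drawn from the model itself gives fast mixing at every temperature.

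The proof uses one proposition and two lemmas. A *tree field* is a probability measure proportional to

$$\prod_v\nu_v(d\xi_v)\prod_{u\text{ child of }v}\pi(\xi_u\mid\xi_v)$$

on a finite rooted tree with at most $b$ children per vertex, where the $\nu_v$ are arbitrary probability measures. The posterior is a tree field. So is its conditional law on any connected set of vertices.

For a tree field, let $E_B$ denote conditional expectation given the coordinates *outside* $B$, and let $\|\cdot\|$ be the $L^2$ norm. The *Poincaré constant* is the least $\tau$ such that, for all $f$,

$$\operatorname{Var}f\le\tau\sum_v\|f-E_{\{v\}}f\|^2 .$$

Put $R=\kappa^{4b}$ and $\gamma=1/(2R)$. Whether the children of $v$ are fixed or integrated out, they contribute a function of $\xi_v$ that varies by a factor of at most $\kappa^{2b}$. Therefore

$$R^{-1}\le\frac{d\,\mathrm{Law}(\xi_v\mid\text{all other coordinates})}{d\,\mathrm{Law}(\xi_v\mid\text{coordinates outside }T_v)}\le R. \tag{4}$$

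Fix $r\ge1$ and let $B_v=T_v(0)\cup\dots\cup T_v(r-1)$. Let $c_v\ge0$ be the least number such that

$$\operatorname{Var}\big(E_{B_v}g(\xi_v)\big)\le c_v^2\operatorname{Var}g(\xi_v)$$

for every $g$, under the law on $T_v$ given any values outside $T_v$. The lower bound in (4) gives $c_v^2\le1-1/R$, so $c_v\le1-\gamma$. If $B_v=T_v$, then $c_v=0$.

The next result replaces the uniform condition of [10] by a product along one path.

**PROPOSITION 7.** *Let $W$ be the maximum of $\prod_{v\in P}(1-c_v)^{-1}$ over paths $P$ from the root to a leaf. The Poincaré constant of the tree field is at most $r\gamma^{-r-2}W$.*

*Proof.* Order the vertices so that ancestors come first. Let

$$\Pi_v=E[\,\cdot\mid\xi_{\le v}]-E[\,\cdot\mid\xi_{<v}].$$

These are mutually orthogonal projections that sum to the identity on functions of mean zero.

Let $x$ lie in the range of $\Pi_v$. Once the coordinates outside $T_v$ are fixed, $x$ is a function of $\xi_v$ with mean zero. Hence

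$$\|E_{B_v}x\|\le c_v\|x\|. \tag{5}$$

Moreover, $\Pi_uE_{B_v}x=0$ unless $u\in T_v$. For $u<v$ this holds because $E[E_{B_v}x\mid\xi_{<v}]=0$. For $u>v$ outside $T_v$, note that $E_{B_v}x$ depends only on $\xi_{<v}$ and $\xi_{T_v}$. By the Markov property, revealing $\xi_u$ does not change the conditional law of $\xi_{T_v}$.

Thus $K=\sum_vE_{B_v}\Pi_v$ is block triangular, with diagonal blocks of norm less than one. Given $f$ of mean zero, we can solve $x-Kx=f$. Put $x_v=\Pi_vx$, and write $v\preceq u$ when $u\in T_v$. Then

$$x_u=\Pi_uf+\sum_{v\preceq u}\Pi_uE_{B_v}x_v .$$

Let $W_u=\prod_{v\preceq u}(1-c_v)^{-1}$. Telescoping gives $1+\sum_{v\preceq u}c_vW_v=W_u$. By the Cauchy–Schwarz inequality,

$$\frac{\|x_u\|^2}{W_u}\le\|\Pi_uf\|^2+\sum_{v\preceq u}\frac{\|\Pi_uE_{B_v}x_v\|^2}{c_vW_v},$$

where terms with $c_v=0$ are omitted. Summing over $u$ and using (5),

$$\sum_u\frac{\|x_u\|^2}{W_u}\le\|f\|^2+\sum_vc_v\frac{\|x_v\|^2}{W_v}.$$

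Since $c_v\le1-\gamma$, we get $\|x\|^2\le\gamma^{-1}W\|f\|^2$.

Now $f=\sum_v(x_v-E_{B_v}x_v)$, so $\|f\|^2=\sum_v\langle f-E_{B_v}f,x_v\rangle$. A second use of Cauchy–Schwarz gives

$$\operatorname{Var}f\le\gamma^{-1}W\sum_v\|f-E_{B_v}f\|^2. \tag{6}$$

Applied with single-vertex blocks, (6) shows that every tree field with at most $r$ generations has Poincaré constant at most $\gamma^{-r-1}$. Apply this bound inside each $B_v$ in (6). Each vertex belongs to at most $r$ blocks, and the result follows. ∎

We next show that small average correlation controls all $s$ paths simultaneously.

**LEMMA 8.** *In the setting of Theorem 5 there is $r\le\ell+C\ln k$ such that, with probability at least $1-s^{-A}$, the posterior satisfies*

$$\max_P\sum_{v\in P}c_v\le C(1+k\,\varepsilon_\ell^{\,c}).$$

*Proof.* Let $\varphi_v^j$ be the law of $\xi_v$ given $\xi_{T_v(j)}$, and let $(\mathsf P\varphi)(x)=\int\pi(y\mid x)\varphi(dy)$. For internal $v$ and $j\ge1$, the densities with respect to $\nu$ satisfy

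$$\varphi_v\propto\prod_u\mathsf P\varphi_u,\qquad\varphi_v^j\propto\prod_u\mathsf P\varphi_u^{j-1},$$

where $u$ ranges over the children of $v$.

Let $\rho(\varphi,\varphi')=\operatorname{osc}\ln(\varphi'/\varphi)$, where $\operatorname{osc}=\sup-\inf$. We use Birkhoff's contraction principle [5] in the form

$$\rho(\mathsf P\varphi,\mathsf P\varphi')\le\beta\,\rho(\varphi,\varphi'),\qquad\beta=1-\kappa^{-4}. \tag{7}$$

To verify it, put $a=\ln(\varphi'/\varphi)$ and differentiate $\ln\mathsf P(\varphi e^{za})(x)-\ln\mathsf P(\varphi e^{za})(x')$ in $z\in[0,1]$. The derivative is the difference between the means of $a$ under two laws whose density ratio is at least $\kappa^{-4}$. It is therefore at most $\beta\operatorname{osc}a$.

For $w:\Xi\to[\kappa^{-1},\kappa]$, let $\mu_v^w$ be the law of $\xi_{T_v}$ given $D_v$, reweighted by $w(\xi_v)$. The posterior on $T_v$, given parent value $x$, corresponds to $w=\pi(\cdot\mid x)$. For $j\ge1$ define

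$$Y_v^j=\sup_w\int\rho(\varphi_v,\varphi_v^j)\,d\mu_v^w,$$

and set $Y_v^j=0$ if $v$ has height less than $j$. The supremum can be restricted to a countable set that is dense in $L^1(\nu)$ among these $w$. So $Y_v^j$ is a measurable function of $D_v$, and it is at most $4b\ln\kappa$. We need three properties:

$$c_v^2\le CY_v^r, \tag{8}$$

$$Y_v^{j+1}\le\beta\sum_{u\text{ child of }v}Y_u^j, \tag{9}$$

$$E\big[Y_v^{\ell+1}\mid\text{true parameters outside }T_v\big]\le C\sqrt{\varepsilon_\ell}. \tag{10}$$

For (8), conditioning $\mu_v^w$ on $\xi_{T_v(r)}$ multiplies the density of $\xi_v$ by a factor between $e^{-\rho}$ and $e^{\rho}$, where $\rho=\rho(\varphi_v,\varphi_v^r)$. The mean of $g$ then moves by at most $(e^\rho-1)\sqrt{\operatorname{Var}g}$, and $(e^\rho-1)^2\le C\rho$.

Property (9) follows from (7). Indeed, given $\xi_v=y$, the law on a child subtree $T_u$ is $\mu_u^{\pi(\cdot\mid y)}$.

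For (10), the bounds on $\pi$ give

$$\rho(\varphi_v,\varphi_v^{\ell+1})\le2\kappa^2\sum_u\|\varphi_u-\varphi_u^\ell\|_1 .$$

Each $\mu_u^w$ has density at most $\kappa^2$ with respect to $\mu_u^1$. The conditional law of $D_u$ has density at most $\kappa$ with respect to its marginal law. It thus suffices to bound the unconditional mean of $\|\varphi_u-\varphi_u^\ell\|_1$. By Pinsker's inequality and (1), that mean is at most $\sqrt{2\varepsilon_\ell}$.

Now choose

$$c=\frac{\ln(1/\beta)}{8\ln b},\quad\varepsilon=\max\{\varepsilon_\ell,k^{-1/c}\},\quad j=\max\{1,\lceil\tfrac12\log_b(1/\varepsilon)\rceil\},\quad r=\ell+1+j .$$

Then $j\le C\ln k$ and $b^j\sqrt{\varepsilon}\le C$. Fix a path $P$. Let $S_i$ be the sum of $Y_u^{\ell+1}$ over the vertices $u$ at distance $i$ from $P$. Iterating (9),

$$\sum_{v\in P}Y_v^r\le\beta^j\sum_{v\in P}\sum_{u\in T_v(j)}Y_u^{\ell+1}\le\beta^j\sum_{i=0}^jS_i .$$

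We always have $S_0\le Ck$. For $1\le i\le j$, the sum $S_i$ has at most $kb^i$ terms, and they come from disjoint subtrees. Given the true parameters outside those subtrees, the terms are independent and bounded. By (10),

$$Ee^{S_i}\le\exp(Ckb^i\sqrt\varepsilon)\le e^{Ck}.$$

Markov's inequality and a union bound over the $b^k$ paths and the $j$ values of $i$ show that, with probability at least $1-s^{-A}$, all these sums are at most $Ck$. On that event, (8) and Cauchy–Schwarz give

$$\sum_{v\in P}c_v\le Ck\sqrt{j\beta^j}\le Ck\beta^{j/4}\le Ck\varepsilon^c\le C(1+k\varepsilon_\ell^{\,c}).\qquad∎$$

The usual passage from a Poincaré inequality to a mixing time would cost a factor of order $s$. The following lemma reduces this to $k^2$.

**LEMMA 9.** *Let $\tau\ge1$. Suppose that the posterior on every subtree $T_v$, given any values outside it, has Poincaré constant at most $\tau$. Then $N^*\le Ck^2\tau$.*

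Lemma 9 is proved in the Appendix.

*Proof of Theorem 5 and Corollary 6.* We have $(1-c_v)^{-1}\le e^{c_v/\gamma}$. The numbers $c_v$ of the posterior also bound those of each conditioned subtree. On the event of Lemma 8, Proposition 7 therefore verifies the hypothesis of Lemma 9 with

$$\tau=\exp\{C(\ell+\ln k+k\varepsilon_\ell^{\,c})\}. \tag{11}$$

This proves (3).

If $\varepsilon_\ell\to0$, take $\ell=\lceil\sqrt k\,\rceil$, which makes the exponent $o(k)$. If the decay is exponential, take $\ell$ to be a large multiple of $\ln k$, which makes the exponent $O(\ln k)$. For the loss, apply the theorem with $A+2$, multiply the number of iterations by $O(k)$, and use (2). ∎

### 2.4. Analysis: Lower Bound

For $\lambda\in[0,1]$, let $\pi_\lambda=\lambda\pi+1-\lambda$. Under $\pi_\lambda$, each child is drawn afresh from $\nu$ with probability $1-\lambda$. We write $I_h(\pi_\lambda)$ for the corresponding information.

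Retain each edge of a tree of height $h$ independently with probability $\lambda$, and let $S$ be the set of leaves connected to the root. From $\theta_S$ and the retained edges we can simulate all leaves of the $\pi_\lambda$ model, by restarting from $\nu$ below each deleted edge. Hence

$$I_h(\pi_\lambda)\le E_S\,I(\xi_o;\theta_S)\le I_h(\pi), \tag{12}$$

where $E_S$ now denotes the average over the random set. Since $(\pi_\lambda)_{\lambda'}=\pi_{\lambda\lambda'}$, the function $\lambda\mapsto I_\infty(\pi_\lambda)$ is nondecreasing.

**DEFINITION 10.** The density $\pi$ is *stable* if $I_\infty(\pi_\lambda)\to I_\infty(\pi)$ as $\lambda\uparrow1$.

For every $\pi$, monotonicity shows that $\pi_\lambda$ is stable for all but countably many $\lambda$. Stability does not involve $\mathscr C$ or $m$.

**THEOREM 11.** *Let $\lambda\in(0,1)$, $\delta>0$, and $h=\lfloor k/2\rfloor\ge1$. Suppose that $I_\infty(\pi_\lambda)\ge J_h+\delta$. Then, with probability at least $1-e^{-c\sqrt s}$,*

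$$N^*\ge c\,\lambda^{-h/2},$$

*where $c>0$ depends only on $b,\kappa,\lambda,\delta$.*

**COROLLARY 12.** *For stable $\pi$, HDCB is fast if and only if $\Delta_k\to0$. If $\Delta_k\not\to0$, then for some $c>0$ we have $\Pr(N^*\ge s^c)\to1$ along an infinite sequence of heights. This holds along all heights if $\liminf\Delta_k>0$.*

**COROLLARY 13.** *For any $\pi$, let $\lambda_c=\sup\{\lambda:I_\infty(\pi_\lambda)=0\}$, and consider the model with transition density $\pi_\lambda$.*

(1) *If $\lambda<\lambda_c$, then for all $\mathscr C$, $m$, and $A$, we have $N^*\le(\ln s)^{O(1)}$ with probability at least $1-s^{-A}$.*

(2) *If $\lambda>\lambda_c$ and $m=0$, then $N^*\ge s^c$ for some $c>0$ and all large $k$.*

*Remark.* The information $J_k$ is nondecreasing in $m$. For stable $\pi$ there is therefore a critical sample size $m_c\in\{0,1,\dots,\infty\}$ such that HDCB is fast exactly when $m\ge m_c$. More examples never destroy fast mixing.

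We construct a function that has substantial posterior variance but hardly changes in one iteration. Reconstruction algorithms were used for this purpose in particular models in [4, 17]. Here we average Bayes estimates based on sparse random sets of agents, using the idea of small revealment [14].

**LEMMA 14.** *Consider the model of height $h\ge1$, and let $\lambda\in(0,1)$. For every $D$ there are $L^2(\nu)$-valued functions $F,F^1,F^2,\dots$ of $\theta$, with $|F|\le\kappa^{2b}$ and $F^i$ not depending on $\theta_i$, such that*

$$\sum_iE\big[|F-F^i|^2\mid D\big]\le\frac{R\,\lambda^{h-1}}{1-\lambda}, \tag{13}$$

$$E\operatorname{Var}(F\mid D)\ge R^{-2}\,\big(I_h(\pi_\lambda)-J_h\big)_+^2. \tag{14}$$

*Here $|\cdot|$ is the norm of $L^2(\nu)$, and variances are taken in this norm.*

*Proof.* Let $G$ be the density of $\xi_o$ given $\theta$. For a set $S$ of leaves, let $G_S=E[G\mid\theta_S,D]$, which is the density of $\xi_o$ given $(\theta_S,D)$. These densities lie between $\kappa^{-2b}$ and $\kappa^{2b}$.

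Choose $z$ uniformly in $[\lambda,1]$. Retain each edge ending in a leaf with probability $z$, and each other edge with probability $\lambda$. Let $S$ be the set of leaves connected to the root. Define

$$F=E_SG_S,\qquad F^i=E_SG_{S\setminus\{i\}}.$$

Since $\Pr(i\in S)\le\lambda^{h-1}$, Cauchy–Schwarz gives

$$|F-F^i|^2\le\lambda^{h-1}E_S|G_S-G_{S\setminus\{i\}}|^2. \tag{15}$$

Fix $D$ and the edges that do not end in leaves. Let $U$ be the set of leaves whose parents are connected to the root. Differentiating the product measure in $z$, and using the orthogonality of martingale increments,

$$\frac d{dz}E|G_S|^2=\sum_{i\in U}E|G_{S\cup\{i\}}-G_{S\setminus\{i\}}|^2\ge\sum_iE|G_S-G_{S\setminus\{i\}}|^2 .$$

The left side has integral at most $R$ over $[\lambda,1]$. With (15), this proves (13).

Next, $\operatorname{Cov}(F,G\mid D)=E_S\operatorname{Var}(G_S\mid D)$ and $\operatorname{Var}(G\mid D)\le R$. Hence

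$$\operatorname{Var}(F\mid D)\ge R^{-1}\big(E_S\operatorname{Var}(G_S\mid D)\big)^2 .$$

For fixed $S$, bounding relative entropy by the $\chi^2$ divergence gives

$$\kappa^{2b}E\operatorname{Var}(G_S\mid D)\ge I(\xi_o;\theta_S\mid D)\ge I(\xi_o;\theta_S)-J_h .$$

Our random set stochastically contains the one in (12). Averaging over $S$ and applying Jensen's inequality in $D$ proves (14). ∎

*Proof of Theorem 11.* Apply Lemma 14 to each subtree $T_v$ of height $h$. By (14) and the boundedness of $F$, there is $c_1>0$ such that $\operatorname{Var}(F\mid D_v)\ge c_1$ with probability at least $c_1$.

Given the true parameters above height $h$, these events are independent, and each has probability at least $c_1/\kappa$. There are at least $\sqrt s$ subtrees. So, except with probability $e^{-c\sqrt s}$, one of the events occurs. Fix such a subtree and its function $F$.

The marginal of $p^*$ on $T_v$ has density between $\kappa^{-2}$ and $\kappa^2$ with respect to the law given $D_v$. Under $p^*$, the variance of $F$ is therefore at least $c_1/\kappa^2$, and (13) holds with an extra factor $\kappa^2$.

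Run HDCB from $X_0\sim p^*$. The value of $F$ changes only when the leaves are redrawn, and the leaves are independent given the other vertices. The Efron–Stein inequality gives $E|F(X_{n+1})-F(X_n)|^2\le C\lambda^h$. Hence

$$CN^2\lambda^h\ge E|F(X_N)-F(X_0)|^2\ge2c_1/\kappa^2-4R\,d(N).$$

Take $N=jN^*$, where the constant $j$ satisfies $4R2^{-j}\le c_1/\kappa^2$. This gives the bound. ∎

*Proof of Corollaries 12 and 13.* Sufficiency in Corollary 12 is Corollary 6. Conversely, suppose $\Delta_h\ge2\delta$ for infinitely many $h$. By stability and $I_h\to I_\infty$, there is $\lambda<1$ such that $I_\infty(\pi_\lambda)\ge J_h+\delta$ for all large such $h$. Apply Theorem 11.

For Corollary 13(2), apply Theorem 11 to $\pi_\lambda$ with a retention probability $\lambda'<1$ such that $\lambda\lambda'>\lambda_c$. Here $J_h=0$.

For Corollary 13(1), the case $\lambda=0$ is immediate. Otherwise choose $\lambda'\in(\lambda,\lambda_c)$. The model $\pi_{\lambda'}$ with $m=0$ has vanishing deficit, so by (11) its Poincaré constant at height $h$ is $e^{o(h)}$. Apply this Poincaré inequality coordinatewise to the function of Lemma 14 with retention probability $\lambda/\lambda'$. We obtain

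$$I_h(\pi_\lambda)^2\le e^{o(h)}(\lambda/\lambda')^h .$$

In the model $\pi_\lambda$ with any data, $\varepsilon_\ell\le I_\ell(\pi_\lambda)$. Thus $\varepsilon_\ell$ decays exponentially, and Corollary 6 applies. ∎

## 3. SYMMETRIC FINITE MODEL

### 3.1. Model

Let $\Xi=\{1,\dots,Q\}$, let $\nu$ be uniform, and let $t\in(0,1)$. A child copies its parent with probability $t$ and is otherwise uniform:

$$\pi^t(y\mid x)=tQ\,\mathbf 1\{y=x\}+1-t .$$

This is the Potts hierarchy. It satisfies $(\pi^t)_\lambda=\pi^{t\lambda}$. Let $t_c=\sup\{t:I_\infty(\pi^t)=0\}$. The class $\mathscr C$ need not be symmetric.

**EXAMPLE 15.** Let $Q=2$, $m\ge1$, and $p(\cdot\mid1)\ne p(\cdot\mid2)$. Yu and Polyanskiy [19], settling a conjecture of [13], proved that passing the leaves through a binary symmetric channel with error probability less than $1/2$ does not change the limiting information about the root.

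An agent can simulate such a channel. Choose an event $B$ with probabilities $a_1>a_2$ under the two parameter values, and output $1$ with probability $\frac12+\frac12\big(\mathbf 1_B-\frac{a_1+a_2}2\big)$. Therefore $\Delta_k\to0$, and HDCB is fast for every $t$, however weak the examples are. Without examples it is polynomially slow when $t>t_c=b^{-1/2}$.

**EXAMPLE 16.** Let $Q\ge5$ and let $b$ be large. Sly [15] proved that $t_c<b^{-1/2}$. Janson and Mossel [9] proved that, for a positive transition matrix with second eigenvalue $t$ and $bt^2<1$, erasing the leaves independently with a probability close enough to one destroys all limiting information about the root.

Take a stable $\pi^t$ with $t_c<t<b^{-1/2}$. Let each example reveal the agent's parameter with a sufficiently small positive probability and be blank otherwise. Then $J_k\to0$ while $I_\infty>0$, so HDCB needs $s^c$ iterations. Thus identifiability of $\mathscr C$ does not ensure fast mixing.

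### 3.2. Analysis

**THEOREM 17.** *For given $Q$ and $b$, the following holds for Lebesgue-almost every $t$, simultaneously for all $\mathscr C$ and $m$. If $\Delta_k\to0$, then for each $A$ we have $N^*\le(\ln s)^{O(1)}$ with probability at least $1-s^{-A}$. Otherwise $\Pr(N^*\ge s^c)\to1$ along an infinite sequence of heights, for some $c>0$.*

We need two lemmas, both proved in the Appendix. In the model of height $h$, let $D_{-u}$ denote the examples outside $T_u$. Define

$$a_u=\max_x\ \operatorname{osc}_y\ \Pr(\xi_o=x\mid\xi_u=y,D_{-u}),\qquad\chi_j(h)=\sum_{u\in T_o(j)}E\,a_u^2 .$$

For $1\le\ell\le h$, let $e(\ell,h)=E|\varphi_o^\ell-\varphi_o|^2$, with $\varphi_o^\ell$ as in the proof of Lemma 8. Both densities are bounded above and below. By (1), $e(\ell,h)$ is within constant factors of $I_\ell-J_h$.

**LEMMA 18.** *Suppose that $t>t_c$, that $I_\infty(\pi^t)$ is differentiable at $t$, and that $\Delta_k\to0$. There is $M<\infty$ such that, for every $n$,*

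$$\limsup_{h\to\infty}\sum_{j=1}^n\chi_j(h)\le M .$$

**LEMMA 19.** *For $\ell,j\ge1$ with $\ell+j\le h$,*

$$e(\ell+j,h)\le C\chi_j(h)\,e(\ell,h-j)+C_j\,e(\ell,h-j)^2 .$$

*The constant $C$ depends only on $Q,b,t$, and $C_j$ depends also on $j$.*

*Proof of Theorem 17.* Discard $t_c$ and the null set where the monotone function $I_\infty(\pi^t)$ is not differentiable. Every remaining $\pi^t$ is stable, so Corollary 12 gives the lower bound. Corollary 13(1) covers $t<t_c$.

Let $t>t_c$ and $\Delta_k\to0$. By Lemma 18 we can fix $n$ such that, for every large $h$, some $j\le n$ has $C\chi_j(h)\le1/4$. Since $\varepsilon_\ell\to0$, we also have $C_j\,e(\ell,h)\le1/4$ for all $j\le n$, all large $\ell$, and all $h\ge\ell$.

For all large $\ell$ and all $h\ge\ell$, Lemma 19 now gives

$$e(\ell,h)\le\tfrac12\,e(\ell-j,h-j)\quad\text{for some }1\le j\le n .$$

Iterating shows that $\varepsilon_\ell=O(2^{-\ell/n})$. Apply Corollary 6. ∎

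## 4. CONCLUDING REMARKS

In a deep hierarchy with a stable prior, feedback converges quickly exactly when the agents' examples asymptotically lose no information about the top hyperparameter. The criterion requires no conjugacy, convexity, or good initial state. We have not settled the following questions.

(1) *Unstable priors.* Theorem 5 applies to them, but Corollary 12 does not. Is HDCB fast without data at a point where $I_\infty$ jumps from zero to a positive value?

(2) *The rate in the fast phase.* Does $\Delta_k\to0$ always give a power of $\ln s$? We have proved this when $\varepsilon_\ell$ decays exponentially, which includes the cases of Corollary 13(1) and Theorem 17.

(3) *Unbounded transition densities.* An extension to random effects on the real line would need a replacement for (4) and (7).

## APPENDIX

### Proof of Lemma 9

Let $V_0$ and $V_1$ be the sets of vertices of even and odd height. Step 1 is the detectability lemma [1], with the argument of [2]. Steps 2 and 3 establish an even–odd factorization of entropy in the sense of [6, 7]. A related comparison of entropy and variance on trees appears in [10].

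*Step 1: a Poincaré inequality for two blocks.* Work with a conditioned subtree, whose Poincaré constant is at most $\tau$. Let $f$ have mean zero and satisfy $E_{V_1}f=f$. List the even vertices as $v_1,v_2,\dots$, and set $f_0=f$ and $f_i=E_{\{v_i\}}f_{i-1}$. The last of these functions is $f'=E_{V_0}f$, and

$$\sum_i\|f_i-f_{i-1}\|^2=\|f\|^2-\|f'\|^2 .$$

For an odd vertex $u$, the quantity $\|f_i-E_{\{u\}}f_i\|$ starts at zero. It cannot increase at step $i$ unless $v_i$ is adjacent to $u$, because otherwise the two projections commute. In the adjacent case it increases by at most $\|f_i-f_{i-1}\|$. All degrees are at most $b+1$, and $f'$ does not depend on the even coordinates. Hence

$$\|f'\|^2\le\tau\sum_{u\in V_1}\|f'-E_{\{u\}}f'\|^2\le\tau(b+1)^2\big(\|f\|^2-\|f'\|^2\big).$$

Thus $\|E_{V_0}E_{V_1}\|\le1-1/(C\tau)$ on functions of mean zero. Two orthogonal projections satisfy $\|E_{V_0}+E_{V_1}\|\le1+\|E_{V_0}E_{V_1}\|$. It follows that, for every $f$,

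$$\operatorname{Var}f\le C\tau\big(\|f-E_{V_0}f\|^2+\|f-E_{V_1}f\|^2\big). \tag{16}$$

*Step 2: the entropy at the root of a subtree.* Let $\mu$ be the conditioned law on $T_v$, and let $q=f\mu$ be a probability measure with bounded density. For a vertex set $B$, let $H(B)$ be the relative entropy of the marginal of $q$ on $B\cap T_v$ with respect to that of $\mu$. Put

$$\mathcal D=2H(T_v)-H(V_0)-H(V_1).$$

We claim that

$$H(\{v\})\le C\tau\,\mathcal D. \tag{17}$$

Every nonnegative $f$ satisfies $\operatorname{Var}\sqrt f\le E[f\ln(f/Ef)]$. Apply this conditionally on each parity class and use (16) for $\sqrt f$. This gives

$$E(\sqrt f-1)^2\le2\operatorname{Var}\sqrt f\le C\tau\mathcal D .$$

Let $q'$ be obtained from $q$ by redrawing the parity class of $v$. Let $g$ and $g'$ be the densities of $\xi_v$ under $q$ and $q'$, relative to its law under $\mu$. By (4), $g'\le R$. By data processing, $E[g\ln(g/g')]\le\mathrm{KL}(q\|q')\le\mathcal D$. Using $\ln g'\le g'-1$, we get

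$$H(\{v\})\le\mathcal D+E[(g-1)(g'-1)].$$

Considering the cases $g\le4$ and $g>4$ separately shows that

$$(g-1)(g'-1)\le C\big[(\sqrt g-1)^2+(\sqrt{g'}-1)^2\big].$$

By data processing, each term in brackets has mean at most $E(\sqrt f-1)^2$. This proves (17).

*Step 3: summing over generations.* With $\Lambda=C\tau$, inequality (17) reads

$$H(\{v\})+\Lambda H(V_0)+\Lambda H(V_1)\le2\Lambda H(T_v).$$

An inequality of this form extends to a product of independent subtrees. Apply it to each subtree, conditionally on all preceding ones, and sum. The right sides add up by the chain rule. By convexity, each term on the left can only decrease if we condition on just the corresponding coordinates of the preceding subtrees.

Now let $H$ refer to a law on the whole tree, relative to $p^*$. Let $U_j$ be the set of vertices of depth less than $j$. Given $\xi_{U_j}$, the subtrees rooted at depth $j$ are independent under $p^*$. The product inequality, averaged over $\xi_{U_j}$, gives

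$$\begin{aligned}H(U_{j+1})-H(U_j)&\le\Lambda\big[2H(T)-H(V_0\cup U_j)-H(V_1\cup U_j)\big]\\&\le\Lambda\big[2H(T)-H(V_0)-H(V_1)\big].\end{aligned}$$

Summing over $j=0,\dots,k$,

$$H(T)\le Ck\tau\big[2H(T)-H(V_0)-H(V_1)\big]. \tag{18}$$

*Step 4: the schedule of HDCB.* Immediately after $V_1$ is redrawn, $H(T)=H(V_0)$. Redrawing $V_0$ then reduces the relative entropy to $H(V_1)$. By (18), this is a contraction by the factor $1-1/(Ck\tau)$. The same holds with the classes exchanged.

Updates at nonadjacent heights commute. We may therefore perform the update of height $h$ in iteration $n$ at time $2n+h$, without changing the final law. In a run of $N$ iterations, an entire parity class is then redrawn at each time from $k+2$ to $2N$. The other updates do not increase relative entropy.

After one initial iteration from any state, Assumption 1(3) bounds the density with respect to $p^*$ by $e^{Cs}$. After $N$ further iterations the relative entropy is thus at most

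$$Cs\,\exp\Big(-\frac{2N-k-2}{Ck\tau}\Big).$$

Since $\ln s=k\ln b$, Pinsker's inequality gives $N^*\le Ck^2\tau$. ∎

### Proof of Lemma 18

We first show that the examples below a sufficiently high vertex $u$ are informative about every function $\psi$ of $\xi_u$. Let $h'$ be the height of $u$, and let $\theta_u$ denote the vector of leaf parameters in $T_u$. By permutation symmetry,

$$E\big(E[\psi\mid\theta_u]^2\big)=(E\psi)^2+\sigma\operatorname{Var}\psi$$

for some $\sigma$. The number $(Q-1)\sigma$ is the $\chi^2$ information between $\xi_u$ and $\theta_u$, so it is at least $I_\infty>0$. By orthogonality and Pinsker's inequality, replacing $\theta_u$ by $D_u$ decreases the left side by at most $2\Delta_{h'}\max\psi^2$. For large $h'$ we conclude that

$$E\big(E[\psi\mid D_u]^2\big)\ge c\max\psi^2\quad\text{for all }\psi. \tag{19}$$

Given $D_{-u}$, the parameter $\xi_u$ has a density $w$ with values in $[\kappa^{-1},\kappa]$. For any function $g$, Bayes' rule and (19) give

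$$\operatorname{Var}\big(E[g(\xi_u)\mid D]\ \big|\ D_{-u}\big)=\min_zE\,\frac{E[w(g-z)\mid D_u]^2}{E[w\mid D_u]}\ge c\,(\operatorname{osc}g)^2 .$$

In the middle expression $w$ and $g$ are held fixed, and expectations refer to the marginal model on $T_u$. Take $g(y)=\Pr(\xi_o=x\mid\xi_u=y,D_{-u})$ with the maximizing $x$. Pinsker's inequality yields

$$I(\xi_o;D_u\mid D_{-u})\ge c\,E\,a_u^2, \tag{20}$$

where $c$ does not depend on the depth of $u$.

Now retain each of the $n'$ edges in the top $n$ generations with probability $\lambda$, and retain all other edges. Let $S$ be the set of leaves connected to the root, and $D_S$ their examples. Counting only the outcomes in which exactly one edge is deleted, (20) gives, for large $h$,

$$J_h-E_SI(\xi_o;D_S)\ge c\,(1-\lambda)\lambda^{n'}\sum_{j=1}^n\chi_j(h). \tag{21}$$

The subtrees at depth $n$ are independent given their roots. Data processing and subadditivity of conditional entropy therefore give

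$$I(\xi_o;\theta_S\mid D_S)\le\sum_{u\in T_o(n)}I(\xi_u;\theta_u\mid D_u)=b^n\Delta_{h-n}.$$

With (12), this shows that $E_SI(\xi_o;D_S)\ge I_\infty(\pi^{t\lambda})-b^n\Delta_{h-n}$. Also $J_h\to I_\infty(\pi^t)$. So the upper limit of the left side of (21) is at most $I_\infty(\pi^t)-I_\infty(\pi^{t\lambda})$.

Divide by $1-\lambda$ and let $\lambda\uparrow1$. The lemma follows with $M=c^{-1}t\,\frac d{dt}I_\infty(\pi^t)$. ∎

### Proof of Lemma 19

For $u\in T_o(j)$, put $Z_u=\xi_{T_u(\ell)}$ and $\delta_u=|\varphi_u^\ell-\varphi_u|$. Write $e=e(\ell,h-j)=E\delta_u^2$.

The density of the root is a smooth function of the densities supplied by these $b^j$ vertices, on the compact convex set where their entries lie in $[\kappa^{-2b},\kappa^{2b}]$. The inputs $(\varphi_u)$ give $\varphi_o$, and the inputs $(\varphi_u^\ell)$ give $\varphi_o^{\ell+j}$. Changing only input $u$ produces the difference

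$$\Phi_u=p(\xi_o=\cdot\mid Z_u,D)-p(\xi_o=\cdot\mid D).$$

Changing the inputs one at a time and bounding mixed second derivatives, we obtain

$$\Big|\varphi_o^{\ell+j}-\varphi_o-\sum_u\Phi_u\Big|\le C_j\sum_{u\ne u'}\delta_u\delta_{u'}. \tag{22}$$

The joint law of the pairs $(Z_u,D_u)$ has density at most $\kappa^{b^j}$ with respect to the product of their marginals. Hence the right side of (22) has second moment at most $C_je^2$. It remains to bound $E|\sum_u\Phi_u|^2$.

*Diagonal terms.* Let $w$ be the density of $\xi_u$ given $D_{-u}$. The laws of $\xi_u$ given $D$ and given $(Z_u,D)$ are proportional to $w\varphi_u$ and $w\varphi_u^\ell$. Their ratio is $1+O(\delta_u)$, uniformly in $j$. It follows that $|\Phi_u|\le Ca_u\delta_u$.

The variable $a_u$ depends only on $D_{-u}$, and $E[\delta_u^2\mid D_{-u}]\le\kappa e$. Therefore

$$\sum_uE|\Phi_u|^2\le C\chi_j(h)\,e .$$

*Cross terms.* We have $E[\Phi_u\mid D]=0$. By Bayes' rule, further conditioning on $\xi_u$ multiplies the law of $Z_u$ by the same ratio $1+O(\delta_u)$. Thus

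$$\big|E[\Phi_u\mid\xi_u,D]\big|\le C\,E[\delta_u^2\mid D]\le C\kappa^2E[\delta_u^2\mid D_u].$$

For $u\ne u'$, the variables $Z_u$ and $Z_{u'}$ are independent given $(\xi_u,\xi_{u'},D)$, and the conditional law of each depends only on its own subtree's root and data. Hence

$$|E\langle\Phi_u,\Phi_{u'}\rangle|\le C\,E\big(E[\delta_u^2\mid D_u]\,E[\delta_{u'}^2\mid D_{u'}]\big)\le Ce^2 .$$

There are fewer than $b^{2j}$ cross terms. Combining these bounds with (22) proves the lemma. ∎
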